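\documentclass[]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bu}{\bm{u}}
\newcommand{\br}{\bm{r}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\Lb}{\mathcal{L}_{\beta}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Iteration Complexity of Proximal Linearized Riemannian ADMM for Pose Graph Optimization via a Feasible Cluster Point}
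\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
PieADMM is a splitting method for pose graph optimization due to Chen, Cui, Han and Qi, who proved an explicit $O(1/\epsilon^{2})$ bound on the number of iterations needed to reach an $\epsilon$-stationary solution. In this paper, we give a shorter proof of their theorem, with the same stopping test and the same constants. We construct no merit function and prove no lower bound for one. Instead, the augmented Lagrangian is evaluated at a cluster point of the iterates, where the constraint holds and the Lagrangian equals the objective. One of the four conditions on the penalty parameter then becomes unnecessary. We also show, separately, that the iterates are bounded for all large penalties, a property which the original analysis assumes.
\end{abstract}

\section{Introduction}

In graph-based simultaneous localization and mapping (SLAM), the trajectory of a robot is recovered from noisy measurements of one pose relative to another. The resulting non-convex least squares problem is called pose graph optimization (PGO). Chen, Cui, Han and Qi \cite{CCHQ} write each rotation as a unit quaternion and keep two copies of it, only one of which must lie on the sphere. They solve the split model by a proximal linearized Riemannian alternating direction method of multipliers, named PieADMM. Their main result \cite[Theorem 5.2]{CCHQ} says that a test on two consecutive steps certifies $\epsilon$-stationarity, and that the test is passed within an explicit $O(1/\epsilon^{2})$ number of iterations. Our purpose is to simplify its proof.

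\subsection{Literature Review}

Hong, Luo and Razaviyayn \cite{HLR} analyzed non-convex ADMM by bounding the dual step in terms of the primal step, so that the augmented Lagrangian decreases. With proximal terms, this bound also involves the preceding step. The usual remedy has three parts: correct the Lagrangian to a merit function, prove that the merit function is monotone, and prove that it is bounded from below at every iterate. Table \ref{tab} lists the analyses closest to ours.

As regards the lower bound, two techniques are common. The first compares each iterate with a nearby feasible point and absorbs the cross terms. It is used by Jiang et al.\ \cite{JLMZ}, by Zhang, Ma and Zhang \cite{ZMZ} on manifolds, and in \cite[Lemma 5.2]{CCHQ}, where it requires two further Lipschitz constants and a further condition on the penalty. The second sums the monotone merit function over the iterations and telescopes the squared norms of the multipliers; see Hong \cite[Lemma 3.5]{Hong} and Gon\c{c}alves, Melo and Monteiro \cite[Lemma 3.8]{GMM}. The recent analysis of a different Riemannian ADMM by Si, Deng and Huang \cite{SDH} has the same three parts.

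As regards qualitative convergence, it is well known that one can argue through a cluster point, which is feasible because the steps tend to zero; see Li and Pong \cite{LP}. We borrow this idea and use it to obtain the explicit complexity constant.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\caption{Complexity proofs for non-convex ADMM and related methods. The last two rows concern PieADMM.}
\label{tab}
\begin{tabular}{lcl}
\toprule
Paper & Merit function & Lower bound at each iterate\\
\midrule
Hong \cite{Hong}; Gon\c{c}alves et al.\ \cite{GMM} & \checkmark & telescoping the multipliers\\
Jiang et al.\ \cite{JLMZ}; Zhang et al.\ \cite{ZMZ} & \checkmark & comparison with a feasible point\\
Si et al.\ \cite{SDH} & \checkmark & Lipschitz regularizer, bounded multipliers\\
Chen et al.\ \cite{CCHQ} & \checkmark & comparison with a feasible point\\
This paper & -- & no estimate needed\\
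\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}

The one-step estimates below are those of \cite{CCHQ}, which follow the pattern of \cite{JLMZ,ZMZ}. We prove them in full and do not claim them as new. The simplification lies in how they are combined: only the first and the limiting value of the Lagrangian enter the complexity bound, so its behavior in between need not be studied. The contributions are the following.
\begin{enumerate}
\item[(i)] We derive the complexity theorem of \cite{CCHQ} from one residual lemma and one summation. The merit function and its monotonicity are not used, and the lower-bound lemma \cite[Lemma 5.2]{CCHQ} is replaced by a passage to the limit that involves no computation.
\item[(ii)] The hypothesis $\beta>\frac43(L_{f,\bq}+L_{g,\bq})$ of that theorem is dropped, together with the two constants in it.
\item[(iii)] Independently of (i) and (ii), we bound the iterates uniformly for all large $\beta$. The Lipschitz constants can therefore be fixed before $\beta$ is chosen.
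\end{enumerate}

Sect.~\ref{sec-pre} fixes the notation. The model and the algorithm are recalled in Sect.~\ref{sec-model} and Sect.~\ref{sec-alg}. Sect.~\ref{sec-conv} contains the proofs, and Sect.~\ref{sec-concl} concludes.

\section{Notation and preliminaries}\label{sec-pre}

We write $\|\cdot\|$ for the Euclidean norm. For a symmetric positive semidefinite matrix $H$, we put $\|\bm{x}\|_H^2=\langle \bm{x},H\bm{x}\rangle$, and $\smin(H)$, $\smax(H)$ are its extreme eigenvalues. The increments of a sequence are $\Delta\bm{x}^k=\bm{x}^k-\bm{x}^{k-1}$.

Quaternions are identified with vectors of $\R^4$, and $\tilde q^*$ is the conjugate of $\tilde q$. A vector $\bm{x}\in\R^3$ gives the quaternion $\tilde x=[0,\bm{x}]$. We use only that the product is bilinear and conjugation is linear.

The unit quaternions form the sphere $\U\subset\R^4$. For $\bp=(\tilde p_1,\dots,\tilde p_n)\in\U^n$, let $\Pi_{\bp}$ be the orthogonal projection onto the tangent space of $\U^n$ at $\bp$; its diagonal blocks are $I_4-\tilde p_i\tilde p_i^{\top}$. By Lagrange's rule, a minimizer $\bp$ of a smooth function $\varphi$ over $\U^n$ satisfies $\Pi_{\bp}\nabla\varphi(\bp)=0$.

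\section{The Split Unit Quaternion Model}\label{sec-model}

Consider a directed graph with $n$ vertices and edge set $\mathcal{E}$. Each edge carries measurements $\tilde q_{ij}\in\U$ and $\bt_{ij}\in\R^3$. Given weights $\Sigma_1,\Sigma_2\succeq0$, define for $\bw=(\bp,\bq,\bt)\in\R^{4n}\times\R^{4n}\times\R^{3n}$
\[
f(\bw)=\sum_{(i,j)\in\mathcal{E}}\|\tilde t_j-\tilde t_i-\tilde q_i\tilde t_{ij}\tilde p_i^*\|_{\Sigma_1}^2,
\qquad
g(\bp,\bq)=\sum_{(i,j)\in\mathcal{E}}\|\tilde p_j^*\tilde q_i\tilde q_{ij}-1\|_{\Sigma_2}^2 .
\]
The model of \cite{CCHQ} is
\begin{equation}\label{model}
\min\ F(\bw):=f(\bw)+g(\bp,\bq)\qquad\text{s.t.}\quad \bp=\bq,\quad \bp\in\U^n .
\end{equation}
Let $f^*,g^*\ge0$ be the infima of $f$ and $g$ subject to $\bp\in\U^n$ alone.

\section{Proximal Linearized Riemannian ADMM}\label{sec-alg}

For a penalty $\beta>0$, the augmented Lagrangian of \eqref{model} is
\[
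\Lb(\bw,\bl)=F(\bw)-\langle\bl,\bp-\bq\rangle+\frac{\beta}{2}\|\bp-\bq\|^2 .
\]
Fix $H_1,H_2,H_3\succ0$ and a starting point $(\bw^0,\bl^0)$ with $\bp^0,\bq^0\in\U^n$. For $k\ge1$, PieADMM computes
\begin{subequations}\label{alg}
\begin{align}
\bp^{k}&\in\argmin_{\bp\in\U^n}\ \langle\nabla_{\bp}F(\bw^{k-1})-\bl^{k-1},\bp\rangle+\tfrac{\beta}{2}\|\bp-\bq^{k-1}\|^2+\tfrac12\|\bp-\bp^{k-1}\|_{H_1}^2,\label{alg-p}\\
\bq^{k}&=\argmin_{\bq}\ \Lb(\bp^k,\bq,\bt^{k-1},\bl^{k-1})+\tfrac12\|\bq-\bq^{k-1}\|_{H_2}^2,\label{alg-q}\\
\bt^{k}&=\argmin_{\bt}\ \Lb(\bp^k,\bq^k,\bt,\bl^{k-1})+\tfrac12\|\bt-\bt^{k-1}\|_{H_3}^2,\label{alg-t}\\
\bl^{k}&=\bl^{k-1}-\beta\br^k,\qquad\text{where }\br^k:=\bp^k-\bq^k.\label{alg-l}
\end{align}
\end{subequations}
In \cite{CCHQ} the matrices $H_i$ are block diagonal, which makes the subproblems cheap. The analysis does not need this.

\section{Convergence Analysis}\label{sec-conv}

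We first record the optimality conditions (Section \ref{sec-opt}) and then prove the complexity theorem (Section \ref{sec-it}). Section \ref{sec-bdd} is a supplement which that proof does not use.

\subsection{First-Order Optimality Conditions}\label{sec-opt}

\begin{definition}[$\epsilon$-stationary solution]
A pair $(\bw,\bl)$ with $\bp\in\U^n$ is an $\epsilon$-stationary solution of \eqref{model} if each of the residuals
\begin{equation}\label{res}
\Pi_{\bp}\big(\nabla_{\bp}F(\bw)-\bl\big),\qquad \nabla_{\bq}F(\bw)+\bl,\qquad \nabla_{\bt}F(\bw),\qquad \bp-\bq
\end{equation}
has norm at most $\epsilon$.
\end{definition}

This agrees with \cite[Definition 5.1]{CCHQ}, since the distance from a tangent vector to the normal cone of $\U^n$ is its norm.

Put $\bu^k=(\bp^k,\bq^k,\bt^{k-1})$. After $\bl^{k-1}$ is eliminated by \eqref{alg-l}, the optimality conditions of \eqref{alg-p}--\eqref{alg-t} read, for $k\ge1$,
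\begin{subequations}\label{opt}
\begin{align}
\Pi_{\bp^k}\big(\nabla_{\bp}F(\bw^{k-1})-\bl^k+\beta\Delta\bq^k+H_1\Delta\bp^k\big)&=0,\label{opt-p}\\
\nabla_{\bq}F(\bu^k)+\bl^k+H_2\Delta\bq^k&=0,\label{opt-q}\\
\nabla_{\bt}F(\bw^k)+H_3\Delta\bt^k&=0.\label{opt-t}
\end{align}
\end{subequations}

\subsection{Iteration Complexity}\label{sec-it}

We adopt the setting of \cite[Section 5.2]{CCHQ}: the sequence $\{(\bw^k,\bl^k)\}$ is bounded, and the constants refer to a bounded set $\mathcal{B}$ containing all $\bw^k$ and $\bu^k$. (Remark \ref{rem-unb} and Proposition \ref{prop-bdd} return to this assumption.) Let $L_f$ and $L_g$ be Lipschitz constants on $\mathcal{B}$ of the polynomial maps $\nabla f$ and $\nabla g$, the latter as a function of $(\bp,\bq)$. Since $F$ is quadratic in $\bp$, there is also a constant $L_{\bp}$, written $L_{f,\bp}+L_{g,\bp}$ in \cite{CCHQ}, such that
\begin{equation}\label{quad}
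F(\bp',\bq,\bt)\le F(\bw)+\langle\nabla_{\bp}F(\bw),\bp'-\bp\rangle+\tfrac{L_{\bp}}{2}\|\bp'-\bp\|^2
\qquad(\bw\in\mathcal{B},\ \bp'\in\R^{4n}).
\end{equation}
With the abbreviations $\ell^2=L_f^2+L_g^2$ and $h=\smax(H_2)$, the quantities in \cite[Theorem 5.2]{CCHQ} are
\begin{align*}
\theta_k&=\|\Delta\bw^k\|^2+\|\Delta\bw^{k-1}\|^2,\\
\kappa&=\max\Big\{\big(L_f+L_g+\beta+\smax(H_1)\big)^2,\ 2L_f^2,\ 2h^2,\ \smax^2(H_3),\ \tfrac{4}{\beta^2}(\ell^2+h^2)\Big\},\\
\nu&=\min\Big\{\tfrac{\smin(H_1)-L_{\bp}}{2}-\tfrac{4\ell^2}{\beta},\ \ \tfrac{\smin(H_2)}{2}-\tfrac{4(\ell^2+2h^2)}{\beta},\ \ \tfrac{\smin(H_3)}{2}-\tfrac{4L_f^2}{\beta}\Big\},\\
\Phi^1&=\Lb(\bw^1,\bl^1)+\tfrac{4}{\beta}\big(\|H_2\Delta\bq^1\|^2+L_f^2\|\Delta\bt^1\|^2\big).
\end{align*}

The following lemma bounds the residuals by the steps.

\begin{lemma}\label{lem}
For $k\ge2$,
\begin{equation}\label{gap}
\tfrac{\beta^2}{4}\|\br^k\|^2\le \ell^2\big(\|\Delta\bp^k\|^2+\|\Delta\bq^k\|^2\big)+L_f^2\|\Delta\bt^{k-1}\|^2+\|H_2\Delta\bq^k\|^2+\|H_2\Delta\bq^{k-1}\|^2,
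\end{equation}
and each residual in \eqref{res} at $(\bw^k,\bl^k)$ has norm at most $\sqrt{\kappa\theta_k}$.
\end{lemma}

\begin{proof}
Subtracting \eqref{opt-q} at $k-1$ from \eqref{opt-q} at $k$ gives
\[
\beta\br^k=\big[\nabla_{\bq}f(\bu^k)-\nabla_{\bq}f(\bu^{k-1})\big]+\big[\nabla_{\bq}g(\bp^k,\bq^k)-\nabla_{\bq}g(\bp^{k-1},\bq^{k-1})\big]+H_2\Delta\bq^k-H_2\Delta\bq^{k-1}.
\]
The Cauchy--Schwarz inequality for these four terms yields \eqref{gap}, and hence $\|\br^k\|^2\le\kappa\theta_k$.

Next, replace $\bw^{k-1}$ and $\bu^k$ by $\bw^k$ in \eqref{opt}. This changes the gradient in \eqref{opt-p} by at most $(L_f+L_g)\|\Delta\bw^k\|$. It changes the gradient in \eqref{opt-q} by at most $L_f\|\Delta\bt^k\|$, as $g$ does not depend on $\bt$. The first three residuals are therefore bounded by
\[
\big(L_f+L_g+\beta+\smax(H_1)\big)\|\Delta\bw^k\|,\qquad L_f\|\Delta\bt^k\|+h\|\Delta\bq^k\|,\qquad \smax(H_3)\|\Delta\bt^k\|,
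\]
and each of these is at most $\sqrt{\kappa}\,\|\Delta\bw^k\|$.
\end{proof}

\begin{theorem}[Chen, Cui, Han and Qi]\label{thm}
Suppose that $H_1\succ L_{\bp}I$, $H_2\succ0$, $H_3\succ0$ and
\begin{equation}\label{beta}
\beta>\max\left\{\frac{8\ell^2}{\smin(H_1)-L_{\bp}},\ \frac{8\ell^2+16h^2}{\smin(H_2)},\ \frac{8L_f^2}{\smin(H_3)}\right\}.
\end{equation}
For $\epsilon>0$, let
\[
T=\left\lceil\frac{2\kappa}{\nu\epsilon^2}\,(\Phi^1-f^*-g^*)\right\rceil ,
\]
or $T=1$ if this number is zero. Every iterate $(\bw^k,\bl^k)$, $k\ge2$, that passes the test $\theta_k\le\epsilon^2/\kappa$ is an $\epsilon$-stationary solution of \eqref{model}. Moreover, at least one of the $T$ indices $k=3,\dots,T+2$ passes the test.
\end{theorem}

\begin{proof}
The first assertion follows from Lemma \ref{lem}. For the second, note that \eqref{beta} says exactly that $\nu>0$.

Compare the minimizer in each of \eqref{alg-p}--\eqref{alg-t} with the previous value of the same block, using \eqref{quad} for the block $\bp$. The update \eqref{alg-l} raises $\Lb$ by $\beta\|\br^k\|^2$. Adding the four changes gives
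\begin{equation}\label{step}
\Lb(\bw^k,\bl^k)-\Lb(\bw^{k-1},\bl^{k-1})\le\beta\|\br^k\|^2-\tfrac12\Big(\|\Delta\bp^k\|_{H_1-L_{\bp}I}^2+\|\Delta\bq^k\|_{H_2}^2+\|\Delta\bt^k\|_{H_3}^2\Big).
\end{equation}
When \eqref{gap} is multiplied by $4/\beta$ and summed over $k=2,\dots,N$, the terms with index $1$ make up $\Phi^1-\Lb(\bw^1,\bl^1)$. Thus
\[
\sum_{k=2}^N\beta\|\br^k\|^2\le\Phi^1-\Lb(\bw^1,\bl^1)+\frac4\beta\sum_{k=2}^N\Big(\ell^2\|\Delta\bp^k\|^2+(\ell^2+2h^2)\|\Delta\bq^k\|^2+L_f^2\|\Delta\bt^k\|^2\Big).
\]
Summing \eqref{step} over the same range, we obtain
\begin{equation}\label{sum}
\Lb(\bw^N,\bl^N)+\nu\sum_{k=2}^N\|\Delta\bw^k\|^2\le\Phi^1\qquad(N\ge2).
\end{equation}

The iterates are bounded, so the first term of \eqref{sum} is bounded and the series converges. Hence $\theta_N\to0$, and $\br^N\to0$ by Lemma \ref{lem}. A cluster point $(\bar\bw,\bar\bl)$ is therefore feasible, so that $\Lb(\bar\bw,\bar\bl)=F(\bar\bw)\ge f^*+g^*$. Passing to this cluster point in \eqref{sum} gives
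\begin{equation}\label{total}
\nu\sum_{k=2}^{\infty}\|\Delta\bw^k\|^2\le\Phi^1-f^*-g^* .
\end{equation}
Each step occurs in at most two of the $\theta_k$, so $\sum_{k=3}^{T+2}\theta_k\le\frac{2}{\nu}(\Phi^1-f^*-g^*)\le T\epsilon^2/\kappa$. The smallest of these $T$ terms passes the test.
\end{proof}

\begin{remark}[Indexing]
Two indices in \cite{CCHQ} must be read as in the proof given there. First, the input of the algorithm is labelled $1$, but $\Phi^1$ involves $\bq^0,\bt^0$ and the proof applies \eqref{opt-q} to $\bl^1$. We have therefore labelled the input $0$. Second, the conclusion is printed as $\hat k\le T$ for the first index $\hat k$ that passes the test. This cannot hold literally, since $T\le1$ for large $\epsilon$ while the test needs three iterates. The proof in \cite{CCHQ} produces a point $\bw^{k+1}$ with $2\le k\le T+1$, as does \cite[Theorem 3.7]{ZMZ}. This is exactly the range in Theorem \ref{thm}.
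\end{remark}

\begin{remark}[Unbounded sequences]\label{rem-unb}
Theorem \ref{thm} remains true if one assumes only that $L_f,L_g,L_{\bp}$ are valid on some set containing all $\bw^k$ and $\bu^k$, bounded or not. The one step to replace is the passage from \eqref{sum} to \eqref{total}, and the telescoping idea of \cite{Hong,GMM} does this. By \eqref{alg-l},
\[
\Lb(\bw^N,\bl^N)\ge\Lb(\bw^N,\bl^{N-1})=F(\bw^N)+\tfrac{1}{2\beta}\big(\|\bl^N\|^2-\|\bl^{N-1}\|^2\big).
\]
If \eqref{total} failed, then \eqref{sum} would force $\|\bl^N\|^2$ to fall by a fixed positive amount at every large $N$, which is impossible.
\end{remark}

\subsection{Boundedness of the Iterates}\label{sec-bdd}

The constants in \eqref{beta} depend on a set containing the iterates, and the iterates depend on $\beta$ and $H_1$. The next result shows that this is not circular. Criteria based on coercivity, such as that of \cite{WYZ}, do not apply directly, because $F$ is invariant under a common shift of all translations.

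\begin{proposition}\label{prop-bdd}
Fix the data of \eqref{model}, the starting point, and $H_2,H_3\succ0$. There are $\beta_0$ and $C$ such that $\|\bw^k\|+\|\bl^k\|\le C$ for all $k\ge0$, all $\beta\ge\beta_0$ and all $H_1\succ0$.
\end{proposition}

\begin{proof}
Let $\rho_k=\max_{0\le j\le k}\|\bq^j\|\ge1$. The constants $c_1,c_2$ below do not depend on $k$, $\beta$ or $H_1$.

Write $f=\frac12\|A\bt-\bm{s}(\bp,\bq)\|^2$, with $A$ a constant matrix and $\bm{s}$ bilinear. Choose an $H_3$-orthonormal basis $\{\bm{v}_i\}$ of $\R^{3n}$ such that the vectors $A\bm{v}_i$ are mutually orthogonal, and put $\mu_i=\|A\bm{v}_i\|^2$. In the coordinates $\bt^k=\sum_iz_i^k\bm{v}_i$, condition \eqref{opt-t} becomes
\[
(1+\mu_i)z_i^k=z_i^{k-1}+\langle A\bm{v}_i,\bm{s}(\bp^k,\bq^k)\rangle .
\]
If $\mu_i=0$, then $z_i^k=z_i^{k-1}$. Otherwise $z_i^k$ is a convex combination of $z_i^{k-1}$ and $\langle A\bm{v}_i,\bm{s}(\bp^k,\bq^k)\rangle/\mu_i$. Since $\|\bp^k\|=\sqrt n$, it follows that $\|\bt^k\|\le c_1\rho_k$.

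The gradient $\nabla_{\bq}F$ is affine in $(\bq,\bt)$, with coefficients bounded for $\bp\in\U^n$. Hence \eqref{opt-q} gives $\|\bl^k\|\le c_2\rho_k$, where $c_2$ is taken large enough to cover $k=0$. Finally, $\bq^j=\bp^j+\Delta\bl^j/\beta$ for $j\ge1$ and $\|\bq^0\|=\sqrt n$, so
\[
\rho_k\le\sqrt n+\frac{2c_2}{\beta}\rho_k .
\]
For $\beta\ge\beta_0:=4c_2$ we get $\rho_k\le2\sqrt n$, which bounds $\bq^k$, $\bt^k$ and $\bl^k$.
\end{proof}

The parameters can thus be chosen in order. One fixes $H_2$ and $H_3$, takes $L_f,L_g,L_{\bp}$ on the ball of radius $2C$ about the origin, picks $H_1\succ L_{\bp}I$, and finally picks $\beta\ge\beta_0$ satisfying \eqref{beta}. Theorem \ref{thm} then holds with no assumption on the generated sequence.

\section{Conclusions}\label{sec-concl}

The $O(1/\epsilon^2)$ bound of Chen, Cui, Han and Qi for PieADMM follows from a residual estimate and a single summation. Because cluster points are feasible, the augmented Lagrangian supplies the explicit constant in the limit, so neither a merit function nor a lower bound at each iterate is required. For large penalties, the boundedness assumed in their analysis follows from the least squares structure of the model.

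\end{document}
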